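\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\eps}{\varepsilon}

\title{Limits to Accelerating the Pool-Adjacent-Violators Algorithm by Sequential Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The abridged pool-adjacent-violators algorithm (PAVA) computes isotonic distributional regression by updating a fit from one threshold to the next. Consider $n$ i.i.d.\ observations with a continuously distributed real covariate and continuous, stochastically ordered conditional distributions. We show that any updating rule which remembers only the current fit, and makes $o(\sqrt n)$ errors in expectation, must read asymptotically as many entries as the abridged PAVA at all but a vanishing fraction of the thresholds. The optimal expected total is asymptotic to $n^2/4$ under independence, and to a constant times $n^{5/3}$ for conditional densities satisfying a trend and a moment condition. With $S$ additional bits of memory, $1\le S\le cn$, the worst-case number of reads is of order $n^2/S$, up to a factor $\log^2 n$.

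\paragraph{Keywords:}
Monotone regression, query complexity, time-space tradeoff

\paragraph{AMS subject classifications:}
62G08, 62-08, 68Q17
\end{abstract}

\section{Introduction}

For $\bs z\in\R^n$, let $A(\bs z)$ be the minimizer of $\sum_j(z_j-f_j)^2$ over all antitonic vectors, $f_1\ge\cdots\ge f_n$. Its \emph{blocks} are the maximal index intervals on which it is constant. Consider binary vectors $\bs 0=\bs z^{(0)},\ldots,\bs z^{(n)}=\bs 1$, where step $t$ turns entry $j_t$ from $0$ into $1$, and suppose that all fits $A(\bs z^{(t)})$ are wanted. This is isotonic distributional regression \citep{MD,HZG} for real observations $(X_i,Y_i)$ without ties: the entries are sorted by covariate, and they indicate whether the response is at most the order statistic $Y_{(t)}$.

The abridged PAVA of \citet{HMD} obtains each fit from its predecessor. If $(a,b]$ is the block of $A(\bs z^{(t-1)})$ containing $j_t$, it needs only the entries in $(j_t,b]$, because the sum over $(a,j_t]$ follows by subtraction. So its numbers of reads in step $t$ and in total are
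\[
 R_t := b-j_t \quad\text{and}\quad T_n := \sum_{t=1}^n R_t .
\]
We ask whether any method of this kind can read less.

A \emph{sequential algorithm with $S$ bits of memory} receives in step $t$ the index $j_t$ and the correct fit $A(\bs z^{(t-1)})$. It reads $Q_t$ adaptively chosen entries of $\bs z^{(t-1)}$ and returns a candidate for $A(\bs z^{(t)})$. It may keep $S$ bits for the next step. Computation and workspace within a step are free, and so is a random seed independent of the data. For $S=0$ we speak of an \emph{updating rule}. The abridged PAVA is one, since its partition, weights and means are functions of the fit.

Our main result is that the abridged PAVA is optimal among updating rules, including the leading constant. This holds at a typical step of every stochastically ordered i.i.d.\ model with continuous distributions, even against rules which know the model and make $o(\sqrt n)$ errors in expectation. We also determine the expected cost. \citet{HMD} presumed that it is quadratic in $n$. This is correct under independence, but the order is $n^{5/3}$ in their gamma model and in their Gaussian model with positive correlation. Finally, $S$ bits of memory improve the quadratic worst case by a factor of at most $O(S)$.

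Some restriction on memory is needed for such bounds. \citet{Tatti} adapted the dynamic convex hull of \citet{OvL} to ROC curves, which are linear images of our partial sum diagrams. With a tree on all $n$ entries, this takes $O(\log^2n)$ time per update. For the abridged PAVA, whose approach has been carried over to censored data by \citet{Bladt}, we know only of the upper bound $O(n)$ per step and the simulations of its authors, and of no lower bound for competing updating rules. The length scale $n^{2/3}$ and the limiting process used below are classical \citep{PR,Groeneboom}; see \citet{DHZ} for limit theory involving block endpoints. Our bounds concern reads of single entries of the current vector, so they do not cover methods which look ahead at later thresholds.

Section~\ref{sec:facts} describes the block containing a given index. Section~\ref{sec:rules} treats updating rules, and Section~\ref{sec:memory} allows for additional memory.

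\section{Some facts about antitonic fits to binary data}
\label{sec:facts}

We use two standard descriptions of $A(\bs z)$, see \citet{Barlow}.

\paragraph{Characterization I.}
With $M_{[i,l]}$ denoting the mean of $z_i,\ldots,z_l$,
\[
 A_j(\bs z)=\max_{l\ge j}\min_{i\le j}M_{[i,l]}=\min_{i\le j}\max_{l\ge j}M_{[i,l]} .
\]
In particular, $A(\bs z)$ is non-decreasing in $\bs z$.

\paragraph{Characterization II.}
An antitonic vector $\bs f$ equals $A(\bs z)$ if and only if all numbers
\[
 d_j:=\sum_{i\le j}(f_i-z_i)
\]
are nonnegative, and $d_j=0$ at the last index of each block of $\bs f$. Then $d_j$ is the \emph{depth} of the partial sums of $\bs z$ below their least concave majorant.

\paragraph{The local setting.}
In this section and Section~\ref{sec:single}, the $n$ indices are shifted so that the entry to be changed is number $0$. Fix $\alpha\in(0,1)$ and let $\sigma^2:=\alpha(1-\alpha)$. For each $n$, let $(p_j)$ be non-increasing probabilities with $p_0=\alpha$. We assume that each fixed integer $j$ is eventually an index, with $p_j\to\alpha$ as $n\to\infty$. The entries $z_j$, $j\ne0$, are independent Bernoulli$(p_j)$ variables, $z_0=0$, and $\tilde{\bs z}$ results from setting entry $0$ to $1$.

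Let $\bs f:=A(\bs z)$, with depths $d_j$ and block $(a,b]\ni0$. The corresponding objects for $\tilde{\bs z}$ carry a tilde. The relevant scale is
\[
 N:=\max\bigl\{k\ge1:\ \pm k\text{ are indices and }p_{-k}-p_k\le k^{-1/2}\bigr\}.
\]
Note that $N\le n$ and $N\to\infty$. For $C\ge1$, let $k_C$ be the largest index $k\le CN$ with $p_k\ge\alpha-CN^{-1/2}$. Throughout, $W$ is a two-sided standard Brownian motion.

\begin{Lemma}
\label{lem:scale}
In the local setting, the following statements hold.
\begin{description}
\item[(i)] $f_0-\alpha=O_p(N^{-1/2})$.
\item[(ii)] $a$, $b$ and $\tilde a$ are $O_p(N)$.
\item[(iii)] $\limsup_n\Pr(\min(-a,b)\le\delta N)\to0$ as $\delta\to0$.
\item[(iv)] For each $\delta>0$, $\limsup_n\Pr(b>k_C+\delta N)\to0$ as $C\to\infty$.
\end{description}
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:scale}]
We may let $z_0$ be Bernoulli$(\alpha)$, since conditioning on either value increases probabilities by a bounded factor. This covers $\tilde a$, and it makes the setting symmetric under $(z_j)\mapsto(1-z_{-j})$. For $\eta>0$ and $k\ge1$, whenever the indices exist,
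\begin{equation}
\label{eq:max}
 \Pr(f_j\le p_{j+k}-\eta)\le e^{-2k\eta^2},\qquad
 \Pr(f_j\ge p_{j-k}+\eta)\le e^{-2k\eta^2}.
\end{equation}
Indeed, by Characterization~I the first event implies $\sum_{r=i}^{j+k}(p_r-z_r-\eta)\ge0$ for some $i\le j$. Now apply the maximal inequality to $\exp\sum_{r=i}^{j+k}\{4\eta(p_r-z_r)-2\eta^2\}$, which by Hoeffding's lemma is a supermartingale as $i$ decreases. The second bound is symmetric. Taking $j=0$ and $k=N$ gives (i).

For (ii), let $k=CN$ with an integer $C\ge2$. If $\pm2k$ are indices, then $p_{-k}-p_k>N^{-1/2}/2$, and \eqref{eq:max} yields $\Pr(f_{-2k}=f_{2k})\le2e^{-C/8}$. Hence $\min(-a,b)=O_p(N)$. By symmetry, it remains to show for fixed $C$ that
\[
 \limsup_n\Pr(a\ge-CN,\ b\ge2H^4N)\to0\quad\text{as }H\to\infty .
\]
Let $H$ be an integer, $k=H^4N$, $\beta=p_k$ and $\eta=H^{-3/2}N^{-1/2}$. On this event, $f_0=f_{2k}<\beta+\eta$ except with probability $e^{-2H}$. By (i) we may therefore assume $\beta\in[\alpha/2,\alpha]$. Choose i.i.d.\ Bernoulli$(\beta)$ variables $\xi_j\le z_j$, $j\le k$, and let $\Xi$ be the two-sided walk with $\Xi_0=0$ and increments $\xi_j-\beta$. From $d_j\ge0=d_a$ we get, for large $H$,
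\[
 \max_{0\le j\le HN}\Xi_j\le\Xi_a+\eta(H+C)N\le\max_{-CN\le j\le0}\Xi_j+\sqrt N .
\]
By Donsker's theorem, the upper limit of the probability of this tends to $0$ as $H\to\infty$.

For (iii), rescale indices by $N$ and sums by $\sqrt N$. On $[-1,1]$, the partial sums of $z_j-p_j$ converge weakly to $\sigma W$, and those of $z_j-\alpha$ differ from them by a $1$-Lipschitz function. Almost surely, $\sigma(W(-s)+W(s))>4s$ for some $s\in(0,1)$. Then a whole neighborhood of $0$ lies strictly below the chord between $\pm s$ and contains no end of a block.

For (iv), the cases where $k_C$ is the last index or equals $\lfloor CN\rfloor$ are trivial or covered by (ii). Otherwise $p_{k_C+1}<\alpha-CN^{-1/2}$. If $b>k_C+\delta N$, then $f_0=f_j$ for $j=k_C+1+\lfloor\delta N\rfloor$. By \eqref{eq:max}, $f_j<\alpha-CN^{-1/2}/2$ except with probability $e^{-\delta C^2/2}+o(1)$. Now use (i).
\end{proof}

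Next we look inside the block. Fix $\delta\in(0,1/2)$ and an integer $i_o\ge1$. Let
\begin{equation}
\label{eq:B}
 h:=\lceil\delta N\rceil,\qquad k:=i_oh,\qquad B:=\{a<-h,\ b\ge k+2h\},
\end{equation}
and restrict attention to those $n$ with $k+2h\le k_C$, for a fixed $C$. Then $p_j=\alpha+O(N^{-1/2})$ uniformly on $[-h,k+2h]$. A statement in probability holds \emph{on $B$} if it holds after intersecting the exceptional events with $B$.

\begin{Lemma}
\label{lem:depth}
Let $\Delta:=\min_{0\le j\le k}(d_j-\tilde d_j)$. On $B$,
\begin{description}
\item[(i)] $\max_{0\le j\le k}d_j=O_p(\sqrt N)$,
\item[(ii)] $\min_{0\le j\le k+h}d_j\to_p\infty$,
\item[(iii)] $\Delta\ge0$ and $1/\Delta=O_p(1)$.
\end{description}
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:depth}]
Part (i) follows from Lemma~\ref{lem:scale} and Kolmogorov's inequality, because $d_j\le(k-a)|f_0-p_k|+\sum_{a<i\le j}(p_i-z_i)$.

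For (ii), turn a uniformly chosen one in $[-h,-1]$ into a zero, and a uniformly chosen zero in $(k+h,k+2h]$ into a one. This is possible with probability tending to $1$. The likelihood ratio of the first operation at a configuration $\bs z'$ is
\[
 \sum_{j=-h}^{-1}(1-z_j')\frac{p_j}{1-p_j}\Big/\Bigl(1+\sum_{j=-h}^{-1}z_j'\Bigr),
\]
which tends to $1$ in probability. The same holds for the second, so the law of $\bs z$ changes by $o(1)$ in total variation. On $B$, the fit is preserved by Characterization~II, and all depths on $[0,k+h]$ increase by $1$. So the disjoint events $B_r:=B\cap\{\lfloor\min_{0\le j\le k+h}d_j\rfloor=r\}$ satisfy $\Pr(B_r)\le\Pr(B_{r+1})+o(1)$. This forces $\Pr(B_r)\to0$ for each $r$.

For (iii), note that $\tilde{\bs f}-\bs f$ is nonnegative with sum $1$. Hence
\[
 d_j-\tilde d_j=\sum_{i>j}(\tilde f_i-f_i)\in[0,1]\quad\text{for }j\ge0 .
\]
By (ii), we may assume $\tilde d_j>0$ on $[0,k+h]$. Both fits are then constant there, so $\Delta\ge h(\tilde f_0-f_0)$. Characterization~II also gives
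\[
 (b-\tilde a)\tilde f_0\ \ge\sum_{\tilde a<i\le b}\tilde z_i
 \ =\ 1+\sum_{\tilde a<i\le b}z_i\ \ge\ 1+(b-\tilde a)f_0 .
\]
Thus $\Delta\ge h/(b-\tilde a)$, and Lemma~\ref{lem:scale}(ii) applies.
\end{proof}

\section{A lower bound for updating rules}
\label{sec:rules}

\subsection{A single step}
\label{sec:single}

\begin{Lemma}
\label{lem:read}
In the local setting, let $\alpha$ be irrational. Consider deterministic rules which receive $\bs f$, read entries of $\bs z$, and fail to return $\tilde{\bs f}$ with probability $o(N^{-1/2})$. Then the set $V$ of unread indices satisfies $|V\cap(0,b]|/b\to_p0$.
\end{Lemma}

The idea is to move unread ones to the left until some depth is just above $0$. This preserves $A(\bs z)$ but changes $A(\tilde{\bs z})$. The difficulty is that depths change only by integers, so the minimal depth must have a small fractional part to begin with, and the rule can concentrate its reads around such minima. We show that suitable minima occur on so many scales that it has to read almost everything.

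\begin{proof}[\bf Proof of Lemma~\ref{lem:read}]
It suffices to show, in the situation of \eqref{eq:B}, that
\begin{equation}
\label{eq:goal}
 |V\cap(0,k]|=o_p(N)\quad\text{on }B .
\end{equation}
Indeed, for small $\delta$ and large $C$, Lemma~\ref{lem:scale} gives $a<-h$ and $b\le k_C+h$ with probability close to $1$. Then either $b\le4h$, or the largest $i_o$ with $(i_o+2)h\le\min(b,k_C)$ satisfies $1\le i_o\le C/\delta$ and $b-i_oh\le4h$. So \eqref{eq:goal} implies $|V\cap(0,b]|\le4h+o_p(N)$. Since $\delta$ is arbitrarily small, the claim follows from Lemma~\ref{lem:scale}(iii).

The \emph{cells} of level $l$ are the index sets $(kr3^{-l},k(r+1)3^{-l}]$, $0\le r<3^l$. A cell $I$ has thirds $I^-,I^0,I^+$, from left to right. For $x\in(0,1)$, let $I_l(x)$ be the cell of level $l$ whose defining interval contains $kx$. Fix $\theta\in(0,1)$. We call $I$ \emph{critical} if $\min_{j\in I}d_j$ is attained in $I^0$ and has fractional part less than $\theta$.

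\medskip\noindent
\emph{Step 1: Critical cells are abundant.} For almost every $x$ and every $r$,
\begin{equation}
\label{eq:many}
 \lim_{L\to\infty}\limsup_n\Pr\bigl(B,\ \#\{l<L:I_l(x)\text{ is critical}\}<r\bigr)=0 .
\end{equation}

For almost every $x$, the set $\Lambda$ of levels $l$ for which $I_{l+1}(x)$ is not the middle third of $I_l(x)$ is infinite. The middle thirds belonging to these levels are disjoint. As $\alpha$ is irrational, there is an $m$ such that $\{0,\alpha,\ldots,(m-1)\alpha\}$ meets every arc of length $\theta/2$ in $\R/\mathbb Z$. Call $l\in\Lambda$ \emph{good} if the minimal depth in the middle ninth of $I_l(x)$ is smaller by more than $2m$ than all depths in the rest of $I_l(x)$.

On $B$, for $0\le s\le1$,
\[
 k^{-1/2}(d_{\lfloor ks\rfloor}-d_0)
 =k^{-1/2}\sum_{0<j\le ks}(p_j-z_j)+k^{-1/2}\sum_{0<j\le ks}(f_0-p_j).
\]
The first term converges weakly to $\sigma W$. After interpolation, the second has Lipschitz constant $O_p(1)$. Let $E_l$ be the event that, on the triadic interval of level $l$ containing $x$, the infimum of $W$ outside the middle ninth exceeds the one inside by more than $3^{-l/2}$. By scaling, $\Pr(E_l)$ is a positive constant. So the event that $E_l$ occurs for infinitely many $l\in\Lambda$ has positive probability. It has probability one by Blumenthal's zero-one law for the increments on both sides of $x$. The Lipschitz term contributes only $O_p(1)3^{-l}$. Hence, for any $r'$ and large $L$, there are at least $r'$ good levels below $L$ on $B$, except with arbitrarily small limiting probability.

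Now draw independent $s_l$, uniform on $\{0,\ldots,m-1\}$, for $l\in\Lambda$ with $l<L$. Obtain $\bs z^*$ by rotating the entries in the middle third of $I_l(x)$ cyclically by $s_l$ places to the right. Given the shifts, the entries of $\bs z^*$ are independent with permuted parameters $p_j^*$. By monotonicity, $\sum_j|p_j^*-p_j|=O(N^{-1/2})$. So the laws of $\bs z^*$ and $\bs z$ differ by $o(1)$ in total variation.

The rotations change each $d_j$ by less than $m$, and only within the rotated thirds. By Lemmas~\ref{lem:scale}(i) and~\ref{lem:depth}(ii), we may thus assume on $B$ that $A(\bs z^*)=\bs f$ and $m|f_0-\alpha|<\theta/4$. If $j$ and $j+s_l$ lie in the third rotated by $s_l$, then $d^*_{j+s_l}=d_j+c_l$, where $|c_l|<m$ and $c_l\equiv s_lf_0$ modulo $1$. For a good level and large $n$, the new minimal depth in $I_l(x)$ is therefore the old one plus $c_l$, and it is attained in the middle third. For at least one value of $s_l$, its fractional part is less than $\theta$. Given such a $\bs z$ with $r'$ good levels, $\bs z^*$ belongs to $B$, and its number of critical cells $I_l(x)$ stochastically dominates $\mathrm{Bin}(r',1/m)$. Letting $r'\to\infty$ proves \eqref{eq:many}.

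\medskip\noindent
\emph{Step 2: Unread entries are balanced.} Fix a cell $I$ and $\eta>0$. Let $V^\pm:=V\cap I^\pm$ and $B':=B\cap\{\min(|V^-|,|V^+|)\ge\eta N\}$. Then
\begin{equation}
\label{eq:balance}
 \sum_{j\in V^\pm}z_j=\alpha|V^\pm|+O_p(\sqrt N)\quad\text{on }B' .
\end{equation}

To see this, condition on the entries outside $(0,k]$. On $B$, $\bs f$ is also the best antitonic fit that is constant on $(0,k]$. So it is a function $\bs f^{(s)}$ of $s=z_1+\cdots+z_k$. For fixed $s$, run the rule with input $\bs f^{(s)}$, whether or not this is the fit of $\bs z$. Given the answers to its reads, the unread entries in $(0,k]$ are independent with their original distributions. By Chebyshev's inequality, $|\sum_{V^-}(z_j-p_j)|>H\sqrt N$ has conditional probability $O(H^{-2})$. If $|V^+|\ge\eta N$, the sum over $V^+$ takes any prescribed value with probability $O(N^{-1/2})$. Hence the probability of $B'$, this deviation and $z_1+\cdots+z_k=s$ together is $O(H^{-2}N^{-1/2})$. Sum over all $s$ within $H\sqrt N$ of $p_1+\cdots+p_k$. The other values have total probability $O(H^{-2})$, so we obtain the bound $O(1/H)$. The same argument applies with $V^-$ and $V^+$ interchanged.

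\medskip\noindent
\emph{Step 3: Critical cells force reads.} We claim that
\begin{equation}
\label{eq:force}
 \Pr(B',\ I\text{ is critical},\ \Delta\ge\theta)\to0 .
\end{equation}

Let $\Gamma$ be the part of this event on which the rule is correct, and on which $D:=\lfloor\min_Id_j\rfloor$ and the errors in \eqref{eq:balance} are at most $H\sqrt N$ in absolute value. By Step~2 and Lemma~\ref{lem:depth}(i), it suffices to show $\Pr(\Gamma)\to0$ for each $H$.

An \emph{image} $\bs z'$ of $\bs z\in\Gamma$ arises by turning $D$ zeros in $V^-$ into ones and $D$ ones in $V^+$ into zeros. The depths decrease by at most $D$ on $I$, by exactly $D$ on $I^0$, and not at all outside $I$. Hence $A(\bs z')=\bs f$. So on $\bs z'$ the rule makes the same reads and returns $\tilde{\bs f}$. This answer violates Characterization~II, because at a minimizer $j\in I^0$,
\[
 \sum_{i\le j}(\tilde f_i-\tilde z_i')=\tilde d_j-D\le d_j-D-\theta<0 .
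\]
Moreover, $\Pr(\bs z')\ge\Pr(\bs z)$, since $(p_j)$ is non-increasing.

Distribute the probability of each $\bs z\in\Gamma$ evenly over its images. An image $\bs z'$ determines $V^\pm$. Together with $D$, it determines the numbers $u^\pm$ of zeros and $v^\pm$ of ones which a preimage has in $V^\pm$. For each $D$, it therefore receives at most $\Pr(\bs z')$ times
\[
 \frac{\binom{v^-+D}{D}\binom{u^++D}{D}}{\binom{u^-}{D}\binom{v^+}{D}}
 \le\Bigl(\frac{(v^-+D)(u^++D)}{(u^--D)(v^+-D)}\Bigr)^D
 =\bigl(1+O(N^{-1/2})\bigr)^D=O(1).
\]
There are $O(\sqrt N)$ values of $D$. So $\Pr(\Gamma)$ is at most $O(\sqrt N)$ times the error probability, and tends to $0$.

\medskip\noindent
\emph{Step 4: Combining the scales.} Let $\eps>0$. By Lemma~\ref{lem:depth}(iii), choose $\theta$ with $\limsup_n\Pr(B,\Delta<\theta)\le\eps$. Choose $r$ with $(2/3)^r\le\eps$. Integrating \eqref{eq:many} over $x$, choose $L$ such that the fraction of level-$L$ cells with fewer than $r$ critical proper ancestors has expectation at most $\eps+o(1)$ on $B$. Let $\eta:=\eps\delta3^{-L}$.

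By \eqref{eq:force}, on $B$ and except with probability $\eps+o(1)$, every critical cell of level below $L$ has an outer third with fewer than $\eta N$ unread entries. Mark one such third in each critical cell. The marked thirds contain at most $\eps k$ unread entries altogether. Now descend from the root, always choosing uniformly among the unmarked thirds. A level-$L$ cell outside all marked thirds and with at least $r$ critical proper ancestors is reached with probability at least $3^{-L}(3/2)^r$. So these cells form a fraction of at most $\eps$. Altogether, $\E(1_B|V\cap(0,k]|/k)\le4\eps+o(1)$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Consequences for isotonic distributional regression}

Let $(X,Y)=(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d., with $X$ continuously distributed. Only ranks matter, so we take $X$ uniform on $(0,1)$. We assume throughout that the conditional distribution function $F_x$ of $Y$ given $X=x$ is continuous for each $x$, and that $F_x(y)$ is non-increasing in $x$. Updating rules may additionally use $(F_x)_x$, all covariates and the current threshold $Y_{(t)}$.

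\begin{Theorem}
\label{thm:optimal}
Consider updating rules whose expected number of wrong outputs in the $n$ steps is $o(n^{1/2})$. Then for every $\eps>0$,
\[
 \E\,\#\{t\le n:\ Q_t<(1-\eps)R_t\}=o(n).
\]
\end{Theorem}

\begin{proof}[\bf Proof of Theorem~\ref{thm:optimal}]
Let $Q$ and $R$ belong to the step which processes $(X,Y)$. By exchangeability, we have to show $\Pr(Q<(1-\eps)R)\to0$. Condition on $Y$, the whole sequence of covariates and the random seeds. Write $x_j$ for the sorted covariates, with $x_0=X$. Then the $z_j$, $j\ne0$, are independent with parameters $p_j=F_{x_j}(Y)$, and $R=b$. The number $\alpha=F_X(Y)$ is uniformly distributed, hence almost surely irrational.

For all but countably many $x$, the functions $u\mapsto F_u(y)$ with rational $y$ are all continuous at $x$. This extends to every $y$, since $F_x$ is continuous. So the local setting applies almost surely. The conditional error probability $e_n$ satisfies $\E(\sqrt n\,e_n)\to0$. Thus every subsequence has a further one along which $\sqrt N e_n\to0$ almost surely. Lemma~\ref{lem:read} and bounded convergence finish the proof.
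\end{proof}

To evaluate the total cost, let $\alpha:=F_X(Y)$ and $K:=\int_X^1F_x(Y)\,dx$. The latter is the probability that a new observation falls to the lower right of $(X,Y)$. We use two conditions.

\medskip\noindent
\textbf{(A.1)} Each $F_x$ has a Lebesgue density, and for some $\gamma\in(0,1]$, all $y$ and all $x<x'$,
\[
 F_{x'}(y)(1-F_x(y))\le e^{-\gamma(x'-x)}F_x(y)(1-F_{x'}(y)).
\]

\noindent
\textbf{(A.2)} $\E K^{-1/3}<\infty$.

\medskip\noindent
The inequality in (A.1) says that the log odds decrease in $x$ at rate at least $\gamma$. Under (A.1), the theorems of Lebesgue and Fubini show that $G:=-\partial_xF_x(Y)|_{x=X}$ exists almost surely, and $\gamma\alpha(1-\alpha)\le G<\infty$. Let $\tau$ be the first positive point at which $Z(s):=W(s)-s^2/2$ meets its least concave majorant on $\R$.

\begin{Theorem}
\label{thm:cost}
The abridged PAVA has the following properties.
\begin{description}
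\item[(i)] If $X$ and $Y$ are independent, then $n^{-2}\,\E T_n\to1/4$.
\item[(ii)] Under (A.1) and (A.2),
\[
 n^{-5/3}\,\E T_n\ \to\ \E(\tau)\,\E\bigl[(\alpha(1-\alpha))^{1/3}G^{-2/3}\bigr]\ \in\ (0,\infty).
\]
\item[(iii)] In both cases, updating rules with $o(n^{1/2})$ expected wrong outputs satisfy $\E\sum_tQ_t\ge(1-o(1))\,\E T_n$. In case (ii), this holds even with $o(n^{2/3})$ expected wrong outputs.
\end{description}
\end{Theorem}

\begin{proof}[\bf Proof of Theorem~\ref{thm:cost}]
We have $\E T_n=n\E R$. Condition as in the previous proof.

\medskip\noindent
\emph{Limit distributions.} In case (ii), let $\nu:=(\sigma n/G)^{2/3}$. Almost surely, $x_j-X=j/n+O(\sqrt{\log n/n})$ uniformly in $j$. Hence $p_j=\alpha-Gj/n+o(n^{-1/3})$ uniformly for $j=O(\nu)$. So $N$ has exact order $\nu$, and the two-sided process $\sigma^{-1}\nu^{-1/2}\sum_{0<j\le\nu s}(z_j-\alpha)$ converges weakly to $Z$ on compact sets.

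By Lemma~\ref{lem:scale}, the triple $(a/\nu,b/\nu,\sqrt\nu(f_0-\alpha)/\sigma)$ is tight. Both $a$ and $b$ maximize the partial sums of $z_j-f_0$. In any joint subsequential limit $(Z,a',b',\lambda)$, the points $a'$ and $b'$ therefore maximize $Z(s)-\lambda s$, and $a'<0<b'$ by Lemma~\ref{lem:scale}(iii).

Almost surely, no $\lambda$ gives three maximizers. Indeed, take disjoint compact rational intervals $I_1<I_2<I_3$. There is a unique line supporting $Z$ from above on both $I_1$ and $I_3$. Add to $Z$ the multiple $c\chi$ of a smooth, compactly supported function which is $1$ on $I_2$ and $0$ on $I_1\cup I_3$. The line supports the result on $I_2$ for only one $c$. By the theorems of Fubini and Cameron--Martin, it supports $Z$ on $I_2$ with probability zero. It follows that $b'=\tau$. So unconditionally, $n^{-2/3}R$ converges in distribution to $(\sigma/G)^{2/3}\tau$, with independent factors.

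In case (i), the same argument applies with $\nu=n$ and Brownian motion on an interval of length $1$. Thus $R/n$ converges in distribution to the distance from $X$ to the right end of the linear piece containing it, in the concave majorant of an independent Brownian motion on $[0,1]$. By Theorem~1 of \citet{PU}, the piece containing an independent uniform point has a uniformly distributed length. As $X$ is uniform within its piece, the limit has mean $1/4$. Bounded convergence gives (i).

\medskip\noindent
\emph{Uniform integrability in case (ii).} Let $\mu:=\min(K,1-\alpha)$. We show for $n\ge2$, $h>0$ and a constant $c=c(\gamma)>0$ that
\begin{equation}
\label{eq:tail}
 \Pr(R\ge6nh\mid X,Y)\le4\exp(-cnh^3\mu).
\end{equation}
Since $\E\mu^{-1/3}<\infty$, this makes $n^{-2/3}R$ uniformly integrable and proves (ii).

We may assume $h\le1$. The probability that $(X,X+3h]$ contains at least $6nh$ covariates is at most $e^{-nh}$. So it remains to bound the probability of $x_b>X+3h$ when $X+3h<1$. Let
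\[
 q:=\frac1h\int_X^{X+h}F_x(Y)\,dx,\qquad v:=q(1-q),\qquad\theta:=\gamma h/16,\qquad\lambda:=q-2\theta v .
\]
Then $K\le q\le\alpha$, so $v\ge\mu/2$. Since $q\ge F_{X+h}(Y)$, (A.1) shows that $q':=F_{X+2h}(Y)$ satisfies $q-q'\ge(1-e^{-\gamma h})q(1-q')\ge8\theta v$. For a Bernoulli$(p)$ variable $\xi$, the functions $\psi_-(p):=\E e^{\theta(\lambda-\xi)}$ and $\psi_+(p):=\E e^{\theta(\xi-\lambda)}$ are affine. The first is decreasing and the second increasing. The inequality $e^w\le1+w+w^2$ for $|w|\le1$ yields
\[
 \psi_-(q)\le e^{-\theta^2v},\qquad\psi_+(q')\le\psi_+(q-8\theta v)\le e^{-\theta^2v}.
\]

Suppose that $x_b>X+3h$. If $f_0\le\lambda$, Characterization~II shows that the sum of $\lambda-z_j$ over $x_j\in[u,X+h]$ is nonnegative for some $u\le X$. We have $\psi_-(p_j)\le1$ for $j<0$, and index $0$ contributes the factor $e^{\theta\lambda}\le2$. Apply the maximal inequality for supermartingales given the covariates, and then integrate over them. This bounds the probability by $2(1-h+h\psi_-(q))^{n-1}$. If $f_0>\lambda$, the sum of $z_j-\lambda$ over $x_j\in(X+2h,u]$ is nonnegative for some $u\ge X+3h$. In the same way, this has probability at most $(1-h+h\psi_+(q'))^{n-1}$. The two bounds add up to at most $3\exp(-(n-1)h\theta^2v/2)$, which proves \eqref{eq:tail}.

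\medskip\noindent
\emph{Part (iii).} We have $\E Q\ge(1-\eps)\E(R\,1_{[Q\ge(1-\eps)R]})$, so the claim follows from Theorem~\ref{thm:optimal} and uniform integrability. In case (ii), $N=O(n^{2/3})$ almost surely, so the proof of that theorem needs only $\E(n^{1/3}e_n)\to0$.
\end{proof}

\paragraph{Computational complexity.}
With fits stored as lists of blocks, step $t$ of the abridged PAVA takes time at most proportional to $R_t$ plus the number of blocks. A fit to binary data has at most $3n^{2/3}$ blocks \citep{Dimitriadis}; the sharp constant is due to \citet{Rossellini}. So under (A.1) and (A.2), the expected running time also has exact order $n^{5/3}$. The next two examples are the simulation models of \citet{HMD}.

\paragraph{Example 1.}
Before rescaling, let $X$ be uniform on $(0,10)$. Let $F_x$ be the gamma distribution with shape $k=\sqrt x$ and scale $s=2+(x-5)/\sqrt{2+(x-5)^2}$. The scale lies in $(1,3)$ and increases with $x$, which can only decrease $F_x(y)$. The derivative of the log odds of $F_x(y)$ with respect to $k$ is
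\[
 \E(\log Y\mid Y\le y,X=x)-\E(\log Y\mid Y>y,X=x).
\]
Given $X=x$, the density of $\log Y$ is at most $k^ke^{-k}/\Gamma(k)\le\sqrt{k/(2\pi)}<1$. So one of the two conditional densities is bounded by $2$, and its mean is at least $1/4$ away from $\log y$. The derivative is thus at most $-1/4$, and (A.1) holds.

For $x\le x'\le\min(2x,10)$, the corresponding gamma densities satisfy
\[
 \int\frac{g_x^2}{g_{x'}}=\frac{\Gamma(k')\Gamma(2k-k')}{\Gamma(k)^2}\,
 \frac{(s')^{k'}}{s^{2k}}\Bigl(\frac2s-\frac1{s'}\Bigr)^{k'-2k}\le C .
\]
Here we used $k\le k'\le\sqrt2k$ and that $k\Gamma(k)$ is bounded away from $0$ and $\infty$. By Cauchy--Schwarz, $F_{x'}(y)\ge F_x(y)^2/C$. So $K\ge c\,\alpha^2\min(X,10-X)$, and (A.2) follows because $\alpha$ is uniform and independent of $X$.

\paragraph{Example 2.}
Let $\xi,\zeta$ be independent standard Gaussian variables, $X=\Phi(\xi)$ and $Y=\rho\xi+\sqrt{1-\rho^2}\,\zeta$ with $0<\rho<1$. With $\vartheta:=\rho/\sqrt{1-\rho^2}$, we get $\alpha=\Phi(\zeta)$ and $G=\vartheta\phi(\zeta)/\phi(\xi)$. Condition (A.1) holds because $\phi/(\Phi(1-\Phi))$ is bounded away from $0$. Condition (A.2) follows from $K\ge\Phi(\zeta-\vartheta)\phi(|\xi|+1)$. Hence
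\[
 n^{-5/3}\,\E T_n\ \to\ (\rho^{-2}-1)^{1/3}\,\E(\tau)\int\phi^{5/3}\int\bigl(\phi\,\Phi(1-\Phi)\bigr)^{1/3}.
\]

\paragraph{Example 3.}
Condition (A.2) cannot be dropped. Let $Y=X+\zeta^{1/\beta}$ with an independent uniform $\zeta$ and $0<\beta<1/2$. Then (A.1) holds with $\gamma=\beta$, and $K\le(Y-X)^{1+\beta}$. So with probability at least $n^{-\beta/(1+\beta)}/2$, we have $X\le1/2$ and $K\le1/n$. Given this, all entries to the right are zero with probability at least $1/e$, and then the block extends to the last index. Thus $\E T_n\ge c\,n^{2-\beta/(1+\beta)}$ for large $n$, an exponent larger than $5/3$.

\section{Sequential algorithms with additional memory}
\label{sec:memory}

Now the order $(j_1,\ldots,j_n)$ is an arbitrary permutation.

\begin{Theorem}
\label{thm:memory}
There are universal constants $c,C>0$ such that the following holds for all integers $S\ge0$ and $n\ge384(S+2)$.
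\begin{description}
\item[(i)] Suppose that a sequential algorithm with $S$ bits returns all fits correctly with probability at least $2/3$, for every order. Then $\E\sum_tQ_t\ge c\,n^2/(S+2)$ for some order in which every fit has at most four blocks.
\item[(ii)] Some exact deterministic sequential algorithm with $S$ bits satisfies $\sum_tQ_t\le Cn^2(\log n)^2/(S+2)$ for every order.
\end{description}
\end{Theorem}

The proof of (i) uses the memory bound only on these special orders. So storing a bounded number of extra $O(\log n)$-bit numbers per block cannot bring the worst case below order $n^2/\log n$. The union bound over memory contents follows \citet{BC}; see \citet{BDR} for a related tradeoff for static range minima. The count at the end of the proof of (ii) rests on the bridges of \citet{OvL}.

\begin{proof}[\bf Proof of Theorem~\ref{thm:memory}(i)]
It suffices to prove the bound for a random order. Let $M:=32(S+2)$ and $\ell:=\lfloor n/(12M)\rfloor\ge1$. Divide the last $12M\ell$ indices into $M$ consecutive \emph{groups}, each consisting of four \emph{units} of length $3\ell$. First switch on all other indices, and then the last third of each unit, in both cases from right to left.

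Consider a unit of the form $(0,\ldots,0,\bs w,1,\ldots,1)$, where the middle third $\bs w$ contains $r$ ones. No initial piece has a larger mean than the whole unit, because $r/(\ell+r)\le(\ell+r)/(3\ell)$. So the unit is pooled, and $A(\bs z)$ is obtained by fitting the unit means.

There follow $\lceil\ell/2\rceil$ \emph{rounds}. At the start of a round, every middle third has the same number $\ell'\ge\ell/2$ of zeros. During the round each unit is \emph{raised} once, meaning that a uniformly chosen one of these zeros is switched on. A round has two phases.
\begin{enumerate}
\item For $i=M,\ldots,1$, raise unit 4 of group $i$, and then unit 2 or 3 according to a fair coin. The latter position $\pi_i$ is uniform on $2\ell'$ \emph{slots}.
\item For $i=1,\ldots,M$, raise unit 1 of group $i$, a step we call \emph{question $i$}. Then raise the remaining unit of this group.
\end{enumerate}
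After the last round, switch on the remaining entries from right to left.

Both patterns $(0,1,0,1)$ and $(0,0,1,1)$ of raised units pool to the constant $1/2$. So up to and including question $i$, the fits supplied in phase~2 do not depend on $\pi_i,\ldots,\pi_M$. The correct output for question $i$ is equal on units 1 and 2 of that group if and only if $\pi_i$ lies in unit 2. Hence the algorithm's output provides a guess of the unit containing $\pi_i$. On the groups, the fit has at most three blocks during phase~2 and is constant at all other times. So there are never more than four blocks.

Fix a round. Condition on the seed, the earlier rounds and the positions in units 1 and 4. For units 2 and 3, draw in advance independent positions to be used if they are raised in phase~2, and condition on these too. Fix any memory content and run phase~2 from it. Rank the slots of group $i$ as follows. First come those read before question $i$ is answered, in order of first reading. Then come the other slots of the guessed unit, and then the rest, each by index. Let $\varrho_i$ be the rank of $\pi_i$.

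From $(\varrho_i)_i$ one can simulate the run. Before answer $i$, the $q$-th new slot read in group $i$ contains a one exactly if $q=\varrho_i$, and after that answer $\pi_i$ is known. Thus $(\pi_i)_i\mapsto(\varrho_i)_i$ is injective, hence bijective. So the ranks are independent and uniform on $\{1,\ldots,2\ell'\}$.

Suppose that phase~2 makes at most $M\ell'/16$ reads and all guesses are right. At most $M/8$ groups receive more than $\ell'/2$ reads, so at least $7M/8$ ranks are at most $3\ell'/2$. By Hoeffding's inequality, this has probability at most $e^{-M/32}$. Summing over all memory contents gives at most $2^Se^{-S-2}<1/6$. So each round makes more than $M\ell/32$ reads with probability at least $2/3-1/6=1/2$. The expected total is at least $M\ell^2/128$, and $\ell\ge n/(24M)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:memory}(ii)]
For $S=O(\log n)$, use the abridged PAVA. Otherwise, divide the indices into $M\asymp S/\log n$ segments of length at most $\ell=\lceil n/M\rceil$. Let $U(j):=\sum_{i\le j}z_i$. The fit $\bs f$ is equivalent to the function $J(\lambda):=\#\{i:f_i>\lambda\}$, which is the smallest maximizer of $U(j)-\lambda j$.

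For a segment $I=(l,r]$, let $\bs g$ be the fit to its own entries. Let $\lambda_I$ be the smallest value of $\bs g$ exceeding $f_{l+1}$, or $\infty$ if there is none. We store $\lambda_I$, the sum over $I$, and the length and sum of the initial piece on which $\bs g\ge\lambda_I$. This takes $O(\log n)$ bits. Segments are always read completely, and the record is renewed only at the end of a step in which $I$ is read. The segment containing $j_t$ is always read. Since fits increase with $t$, the records give the maximum and the smallest maximizer of $U(j)-\lambda j$ over $l\le j\le r$ whenever $f_{l+1}\le\lambda<\lambda_I$.

In step $t$, the new function $\tilde J$ equals $J$ for $\lambda<f_{j_t}$. For $\lambda\ge f_{j_t}$, the best candidate below $j_t$ is $J(\lambda)$, and its value is known from $\bs f$. So only the segments to the right of $j_t$ are still needed, and they satisfy $f_{l+1}\le\lambda$. We determine $\tilde J(\lambda)$ for increasing $\lambda$. On reaching $\lambda_I$ for such a segment, we know $\tilde J$ below $\lambda_I$, and hence whether $\tilde f_{l+1}\ge\lambda_I$. If so, we read $I$. If not, then $\tilde J\le l$ from here on, and $I$ is irrelevant.

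After such an additional reading, all later thresholds of $I$ exceed the present $\lambda_I$. So the number of additional readings of $I$ is at most the number of values that $\bs g$ ever takes. Bisect $I$ recursively. A block of $\bs g$ with at least two indices straddles the cut of the smallest subinterval containing it, and it is a block of that subinterval's own fit. A subinterval of length $u$ passes through only $u+1$ states, so it accounts for at most $u+1$ values. This gives $O(\ell\log(2\ell))$ values in all. The total number of reads is therefore $O(n\ell+M\ell^2\log(2\ell))=O(n^2\log(n)/M)$.
\end{proof}

\end{document}
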